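# Isoperimetric Limits of Robust Multi-Manifold Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When manifolds intersect, a few false observations can change the labels of many genuine ones. We determine the size of this effect. The data come from an arbitrary arrangement of closed $d$-dimensional manifolds with reach bounded below, and an adversary replaces an $\varepsilon$ fraction of the sample. We attach to the arrangement an isoperimetric profile $\Phi$, in which the local price of cutting a manifold is its position–tangent distance to the others. A graph-cut estimator that knows neither $\varepsilon$ nor any intersection angle has error $O(\varepsilon+\Phi(O(\varepsilon)))$, up to sampling and noise terms. For every arrangement without a triple tangency, a surgery gives a matching lower bound wherever the profile is small, even when exact tangents are supplied. For manifolds with position–tangent separation $\theta$, a quantitative angle condition, the minimax error for $d\ge2$ has order
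$$\min\{1,\ \varepsilon+(\varepsilon/\theta)^{d/(d-1)}\}$$
once sampling and noise are negligible. A linear program attains it in polynomial time. The breakdown point has order $\theta$ in every dimension.

## 1 Introduction

A point far from any intersection gets its label from decisions made at intersections. If those decisions rest on false observations, an entire region can be attached to the wrong manifold. How many genuine observations can a given amount of arbitrary error mislabel?

The question is prompted by Anonymous (2027), who attach one fitted tangent to each observation and cluster the resulting graph spectrally. For two orthogonal segments, they prove that arbitrary tangents on a vanishing fraction of the sample are harmless, provided the other tangents are accurate. They also show that exact tangents can favor a wrong cut at a small angle. In one of their experiments on two spheres, five of 800 points shared a wrong tangent and captured the partition. These findings leave open which failures belong to the method and which belong to the problem.

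We show that the answer is isoperimetric. Let $\sigma(q)$ be the length that a surface of bounded curvature needs to leave its manifold at $q$ and merge with another. To exchange two labels on a region, an adversary only has to forge a collar of width $\sigma$ around the boundary of that region. The cost is a weighted perimeter, and the damage is a volume. Our upper bound shows that no attack does better, up to constants.

Our contributions are:

- An end-to-end error bound for any number of curved, noisy manifolds under adversarial contamination. It assumes nothing about how the manifolds meet, and its constants do not depend on the ambient dimension (Theorem 4.3).
- A matching lower bound for each individual arrangement without a triple tangency, in the range where the profile is small. This includes every pair of manifolds (Theorem 4.4).
- The minimax dependence on contamination and angle, attained in polynomial time with no logarithmic loss in either (Theorem 4.5). Errors begin to be amplified at $\varepsilon\asymp\theta^d$, and clustering breaks down at $\varepsilon\asymp\theta$.

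## 2 Related Work

**Geometric multi-manifold clustering.** Arias-Castro et al. (2011) allow randomly scattered outliers but separate intersecting clusters only in special cases. Arias-Castro et al. (2017) resolve intersections at a positive angle by local PCA. García Trillos et al. (2023) and Chen & Li (2026) prove spectral convergence for uncontaminated samples with nontangential intersections. Chen et al. (2025) quantify the effects of angle and bounded noise for flat pieces. Alaluusua et al. (2025) find recovery limits for two noisy lines. To our knowledge, no earlier result gives a guarantee for intersecting curved manifolds under a fixed fraction of adversarial observations, or a lower bound in that model.

**Tangent estimation and robustness.** Our local test extends the pigeonhole argument on witness bins of Anonymous (2027, Theorem D.3). It is also close to the slab detection of Aamari & Berenfeld (2024). Tinarrage (2023) separates branches by lifting to position–tangent space. Robust clustering has been studied for subspaces (Lerman & Zhang, 2011) and centroids (Jana et al., 2023). Our lower bounds use the principle that contamination hides a small total variation distance (Donoho & Liu, 1988).

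**Cuts and their relaxations.** García Trillos et al. (2016) relate graph cuts to continuum perimeters. Data-dependent graph scales appear in Zelnik-Manor & Perona (2004). Our linear program is a spreading-metric relaxation (Leighton & Rao, 1999; Even et al., 1999). Makarychev et al. (2012) use expansion inside planted clusters to round relaxations. We also use the random partitions of Calinescu et al. (2005) and pointwise gradients in the sense of Hajłasz (1996).

## 3 Problem Setup and Method

Let $\mathcal M_1,\dots,\mathcal M_M\subset\mathbb R^D$, $M\ge2$, be compact connected $C^2$ submanifolds without boundary, of dimension $d<D$ and reach at least $1$. Write $\Omega$ for their disjoint union and $|\cdot|$ for $d$-dimensional volume. The latent pairs $(q_i,y_i)$, with $q_i\in\mathcal M_{y_i}$ and $i\le n$, are i.i.d. with a density on $\Omega$ taking values in $[a,b]$, where $a>0$.

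A possibly randomized adversary sees the latent sample. It sets $x_i=q_i+\xi_i$ with $\|\xi_i\|\le\nu$, and then replaces at most $\varepsilon n$ observations by arbitrary points. The loss $\operatorname{err}(\widehat y,y)$ is the fraction of the $n$ indices that are misclassified, minimized over label permutations.

Constants $c,C>0$ depend only on $d,M,a,b$ and may change between occurrences. Matrix norms are operator norms. The method receives $d,M,a,b$ and a radius satisfying
$$\max\{\sqrt\nu,\ C(\log n/n)^{1/d}\}\le r\le c. \tag{1}$$

### 3.1 Separation and the cut profile

A *flag* is a pair $u=(x,P)$, where $P$ is a rank-$d$ orthogonal projector. With $P^\perp=I-P$, define
$$\rho\big((x,P),(x',P')\big)=\max\big\{\|x-x'\|,\ \|P-P'\|,\ \|P^\perp(x-x')\|^{1/2},\ \|P'^\perp(x-x')\|^{1/2}\big\}.$$
This is a metric (Appendix A.1). The square roots reflect that a surface of bounded curvature needs length of order $\sqrt t$ to rise by $t$.

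For $q\in\mathcal M_k$, let $\bar q=(q,P_q)$ be its tangent flag, and let $\Lambda_k$ be the set of these flags. The *separation* at $q$ is
$$\sigma(q)=\min\Big\{1,\ \min_{l\ne k}\rho(\bar q,\Lambda_l)\Big\}.$$
It vanishes exactly at tangencies.

The condition $\sigma\ge\theta$ is a quantitative angle condition. It forces $\|P_q-P_{q'}\|\ge\theta$ for points of different manifolds that are closer than $\theta^2$. Conversely, for $\theta\le1/10$, it holds if all such points closer than $9\theta^2$ satisfy $\|P_q-P_{q'}\|\ge3\theta$ (Lemma A.1).

**Definition 3.1 (Cut profile).** A *cut* of $\mathcal M_k$ is a Borel partition into sides $A,A'$ and a collar $Z\supset\mathcal M_k\cap\{\sigma=0\}$ such that
$$\|q-q'\|\ge\tfrac14\min\{\sigma(q),\sigma(q')\}\qquad(q\in A,\ q'\in A').$$
The profile $\Phi(t)$ is the supremum of $\min\{|A|,|A'|\}$ over all $k$ and all cuts with $|Z|\le t$. An empty supremum is zero.

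### 3.2 Witnessed branch fits

Fix $z_0,\dots,z_{Md}$ in the unit ball of $\mathbb R^d$, any $d+1$ of which are affinely independent. The constants $\kappa,c_1,C_1,C_2,\gamma,w$ below are specified in Appendix A.2. Put $h=C_2r$.

A *candidate* at $x_i$ is a flag $(x_i,P)$ whose plane is spanned by $d$ differences $x_j-x_i$. Write $P=EE^\top$, where $E$ has $d$ orthonormal columns. The candidate is *witnessed* if each of the boxes
$$\{x:\ \|E^\top(x-x_i)-rz_m\|\le\kappa r,\ \ \|P^\perp(x-x_i)\|\le C_1r^2\},\qquad 0\le m\le Md,$$
contains at least $c_1nr^d$ observations. Let $u_i$ be any witnessed candidate at $x_i$. If there is none, give $x_i$ an arbitrary projector.

### 3.3 One node per sample and a self-scaled graph

Write $\rho_{ij}=\rho(u_i,u_j)$. Call $j$ a *rival* of $i$ if $\rho_{ij}>\|x_i-x_j\|+4h$. Accurate flags on one manifold are never rivals, so a large number of rivals signals a second sheet.

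Let $s_i$ be the smallest $t\in[h,1]$ such that at least $\gamma nt^d$ rivals $j$ satisfy $\rho_{ij}\le t$. If there is no such $t$, put $s_i=1$. For a pseudometric $L\le1$ on $[n]$, define
$$N_i=\{j:\rho_{ij}\le s_i/200\},\qquad \operatorname{cost}(L)=\frac1n\sum_i\frac1{\#N_i}\sum_{j\in N_i}L_{ij}.$$
The cost of a partition is the cost of the pseudometric equal to $1$ across parts and $0$ within parts. The cost of a set $S$ is that of $\{S,S^c\}$.

**Algorithm 1 (Witnessed tangent cuts).**

1. Compute the flags $u_i$ and the neighborhoods $N_i$.
2. Minimize $\operatorname{cost}(L)$ over pseudometrics $L\le1$, subject to
$$\frac1n\sum_i\min_{m<M}L(i,v_m)\ge w\qquad\text{for all }v_1,\dots,v_{M-1}\in[n]. \tag{2}$$
3. For the minimizer $\widehat L$, choose $v_1,\dots,v_M$ to minimize $\frac1n\sum_i\min_m\widehat L(i,v_m)$.
4. For each $m$, let $S_m$ be the cheapest set $\{i:\widehat L(i,v_m)\le t\}$ with $w/8\le t\le w/5$.
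5. Give each index a label $m$ with $i\in S_m$ if there is one, and an arbitrary label otherwise.

We call steps 2–5 the *LP backend*. With auxiliary variables for the minima, step 2 is a linear program with $O(n^M+n^3)$ variables and constraints. The algorithm therefore takes time polynomial in $n$ and $D$ for fixed $d,M$, counting real operations on the data at unit cost. We also analyze an *exact backend*, which returns a cheapest partition into $M$ classes of size at least $wn$.

## 4 Recoverable Regimes and Sharp Stability

We control the flags first, then the graph, and then show that the resulting bound cannot be improved. Complete proofs are in Appendices A and B.

### 4.1 Local tangents outside an unresolved region

For a sufficiently large constant $C_U$, let $U_r\subset\Omega$ consist of the points within Euclidean distance $C_Ur^2$ of another manifold. Define the effective contamination
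$$\varepsilon_r=\varepsilon+|U_r|+\frac{\log n}{n}.$$
Call the latent sample *regular* if $\Omega$ has a Borel partition $\Omega_1,\dots,\Omega_n$ with
$$\Omega_i\subset\mathcal M_{y_i}\cap B(q_i,\kappa r/4),\qquad \frac1{2bn}\le|\Omega_i|\le\frac2{an}.$$

**Proposition 4.1 (Witnessed flags are accurate).** *With probability at least $1-1/n$, the latent sample is regular and, for every action of the adversary, all but $C\varepsilon_rn$ indices satisfy*
$$\rho(u_i,\bar q_i)\le h\qquad\text{and}\qquad\sigma(q_i)\ge4000h. \tag{3}$$

Among $Md+1$ genuine witnesses, $d+1$ lie on one manifold, and these determine its tangent plane.

### 4.2 Arbitrary errors on a fraction of the sample

**Theorem 4.2 (Representation-to-label stability).** *Suppose the latent sample is regular. Let $u_1,\dots,u_n$ be any flags satisfying (3) at all but $\eta n$ indices. Then the exact backend has*
$$\operatorname{err}(\widehat y,y)\le C\big(\eta+\Phi(C\eta)\big).$$
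*The LP backend satisfies the same bound if, for some $\theta\in(0,1]$, either*

*(a) $\sigma\ge\theta$ everywhere and $\eta\le c\theta$; or*

*(b) $|\{\sigma<\theta\}|+\eta\log(2/\theta)+\Phi\big(C\eta\log(2/\theta)\big)\le c$.*

A maximal inequality shows that $s_i\asymp\sigma(q_i)$ at all but $C\eta n$ indices. It follows that the true partition is cheap, and that every cheap set comes from a cut with a small collar.

In (b), $\theta$ only needs to be a low quantile of $\sigma$, so tangencies are allowed. When that quantile is bounded below, (b) asks, up to constants, only that the error bound be small.

### 4.3 End-to-end recovery

Combining the last two results gives the main upper bound.

**Theorem 4.3 (Robust recovery of an arbitrary arrangement).** *Assume (1). With probability at least $1-1/n$, simultaneously for all actions of the adversary, the exact backend satisfies*
$$\operatorname{err}(\widehat y,y)\le C\big(\varepsilon_r+\Phi(C\varepsilon_r)\big).$$
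*So does Algorithm 1, provided (a) or (b) holds with $\eta=C\varepsilon_r$.*

### 4.4 Why exact tangents do not help

The lower bounds hold with $\nu=0$, even for estimators that receive the exact tangent plane of every unreplaced observation. The adversary supplies the planes of replaced observations.

**Theorem 4.4 (The profile is necessary for each arrangement).** *Fix a model $\mathbb P$ in which no flag is within $\rho$-distance $\sigma_0>0$ of three of the sets $\Lambda_k$. This is automatic for $M=2$. Let the constants depend also on $\sigma_0$. Put $t=\varepsilon/(24b)$, and suppose $0<t\le c$ and $\Phi(t)\le c$.*

*Then there is a model $\mathbb P'$, with reach at least $c$ and density in $[a/2,2b]$, such that every estimator has expected error at least*
$$c\big(\varepsilon+\Phi(t)\big)-C/n$$
*either under $\mathbb P$ with some $\varepsilon$-contamination or under $\mathbb P'$ with none.*

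The second model exchanges two sheets on the smaller side of a cut and reconnects them inside the collar. Theorems 4.3 and 4.4 thus agree up to constants outside and inside $\Phi$.

Let $\mathcal R(\theta,\varepsilon)$ be the minimax expected error over all adversaries and all models with $\sigma\ge\theta$. To ensure that this class is rich enough, assume $[a,b]\supset[p_0/2,2p_0]$, where $1/p_0$ is the total volume of $M$ round $d$-spheres of radius $2$.

**Theorem 4.5 (Minimax error and breakdown point).** *Assume (1), let $\theta\le c$, and put $\varepsilon'=\varepsilon+r^2/\theta^2+(\log n)/n$. For $d\ge2$,*
$$c\,\psi(\varepsilon)-\frac Cn\ \le\ \mathcal R(\theta,\varepsilon)\ \le\ C\,\psi(\varepsilon'),\qquad \psi(t)=\min\big\{1,\ t+(t/\theta)^{d/(d-1)}\big\}.$$
*For $d=1$, the risk lies between $c\varepsilon-C/n$ and $C\varepsilon'$ when $\varepsilon'\le c\theta$, and it is at least $c-C/n$ when $\varepsilon\ge C\theta$. Algorithm 1 attains the upper bounds without knowing $\theta$ or $\varepsilon$.*

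The bounds match once $\varepsilon\ge C(r^2/\theta^2+(\log n)/n)$. A neighborhood of radius $\theta$ has mass of order $\theta^d$. The algorithm therefore survives the complete forgery of about $\theta^{1-d}$ such neighborhoods, wherever they are placed.

## 5 Worked Geometries

The profile of a particular arrangement can be much smaller than the worst case.

**Proposition 5.1 (Two spheres).** *Let $d\ge2$. For two unit spheres in $\mathbb R^{d+1}$ whose centers are at distance $\theta\le c$, we have $\sigma\ge\theta/3$ and*
$$\Phi(t)\asymp(t^2/\theta)^{d/(2d-1)}\qquad\text{for }C\theta^d\le t\le c\theta .$$

For two spheres in $\mathbb R^3$, Theorems 4.3 and 4.4 give an error of order $\varepsilon^{4/3}\theta^{-2/3}$ in this range, once sampling and noise are negligible. The worst arrangement with the same separation has error of order $\varepsilon^2\theta^{-2}$.

**Proposition 5.2 (Isolated tangencies).** *Let $d\ge2$, and suppose $\sigma\ge\lambda\operatorname{dist}(\cdot,T)$ for a finite set $T$ and some $\lambda>0$. Then $\Phi(t)\le C't$, where $C'$ depends on the arrangement.*

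Two touching spheres are an example. Condition (b) then holds for small $\varepsilon_r$, so Algorithm 1 has error $O(\varepsilon_r)$ although the intersection angle is zero.

## 6 Discussion and Conclusion

The sensitivity of multi-manifold clustering to arbitrary errors is governed by a weighted isoperimetric problem. Its weight can be estimated from contaminated data, and graph cuts at the estimated scale attain the resulting bound.

The results concern closed manifolds of equal dimension, so they do not cover segments with endpoints. The lower bound for an individual arrangement excludes triple tangencies and large values of $\Phi$. The polynomial-time guarantee requires (a) or (b). We do not claim that the sampling terms are optimal. The constants grow quickly with $d$, and the algorithm has not been evaluated experimentally.

## A Geometric and Sampling Preliminaries

### A.1 Flags and manifolds of positive reach

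Suppose $\rho((x,P),(x',P'))=\alpha$ and $\rho((x',P'),(x'',P''))=\beta$. Then
$$\|P^\perp(x-x'')\|\le\alpha^2+\|P'^\perp(x'-x'')\|+\|P-P'\|\,\|x'-x''\|\le(\alpha+\beta)^2 .$$
Together with the symmetric estimate, this gives the triangle inequality for $\rho$.

We use the following published facts about a compact $C^2$ submanifold $\mathcal M$.

- Its reach is at least $\tau$ if and only if $\|P_q^\perp(q'-q)\|\le\|q'-q\|^2/(2\tau)$ for all $q,q'\in\mathcal M$ (Federer, 1959, Theorem 4.18).
- If its reach is at least $1$, then $\|P_q-P_{q'}\|\le\|q-q'\|$, and points at distance $t<2$ are joined in $\mathcal M$ by a path of length at most $2\arcsin(t/2)$ (Boissonnat et al., 2019).

Hence, on each $\mathcal M_k$,
$$\rho(\bar q,\bar q')=\|q-q'\|,\qquad \|P_q^\perp(p-p')\|\le2t\|p-p'\|\quad\text{for }p,p'\in\mathcal M_k\cap B(q,t). \tag{4}$$
In particular, $\sigma$ is $1$-Lipschitz on each manifold.

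**Lemma A.1.** *Let $q\in\mathcal M_k$.*

*(i) If $\|P-P_q\|\le1/4$ and $z\in\operatorname{range}P$ has norm at most $1/10$, then some $q'\in\mathcal M_k$ satisfies $P(q'-q)=z$ and $\|q'-q\|\le2\|z\|$.*

*(ii) If $u=(x,P)$ and $\rho(u,\bar q)\le t\le1/10$, then some $q'\in\mathcal M_k$ satisfies $\rho(u,\bar q')\le3t$ and $\|q'-x\|\le9t^2$.*

*Proof.* On $\mathcal M_k\cap B(q,1/4)$, the restriction of $P$ to each tangent space has least singular value at least $1/2$. The segment from $0$ to $z$ therefore lifts to a path from $q$ of length at most $2\|z\|$, which cannot leave this ball. This proves (i).

For (ii), take $z=P(x-q)$. Then $\rho(u,\bar q')\le3t$ by (4), and $q'-x=P^\perp(q'-x)$. ∎

By (i) and (4), the graph over the tangent disc of radius $1/10$ at $q$ is a $2$-bi-Lipschitz chart containing $\mathcal M_k\cap B(q,1/10)$. Its second derivatives are bounded. Since $|\Omega|\le1/a$,
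$$ct^d\le|\mathcal M_k\cap B(q,t)|\quad(t\le1),\qquad|\mathcal M_k\cap B(q,t)|\le Ct^d\quad(t>0).$$
The charts at a maximal $1/50$-separated set cover $\mathcal M_k$. There are at most $C$ of them, and any two are linked by a chain of overlaps of volume at least $c$. We call this the *standard atlas*.

For every $p\in\mathcal M_k$,
$$\int_{\mathcal M_k\cap\{\sigma>0\}}\sigma(q)^{-d}\,\mathbf 1\{\|q-p\|\le\sigma(q)/2\}\,dq\le C, \tag{5}$$
because the integrand vanishes unless $\sigma(q)\ge2\sigma(p)/3$ and $\|q-p\|\le\sigma(p)$.

### A.2 Settings and regular samples

Choose $\kappa\in(0,1/(2d)]$ with the following property. Whenever $p_0,\dots,p_d\in\mathbb R^d$ are within $2\kappa$ of $d+1$ distinct points $z_m$, respectively, the matrix with columns $p_j-p_0$ has least singular value at least $\kappa$.

**Lemma A.2.** *Under (1), the sample is regular with probability at least $1-1/(2n)$.*

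*Proof.* On each manifold, take the Voronoi cells of a maximal $\kappa r/8$-separated set. Each cell has diameter at most $\kappa r/4$ and volume at least $cr^d$, and there are at most $n$ cells. By Chernoff's inequality and a union bound, all cell counts are within a factor $2$ of their means with the stated probability. Divide each cell into pieces of equal volume, one for each of its sample points. ∎

On a regular sample, $\#S/n\asymp|\bigcup_{i\in S}\Omega_i|$ for every $S\subset[n]$. Consequently, there are constants $c_*>0$ and $w\in(0,1)$, with $w$ rational, such that every class has at least $wn$ members and
$$\begin{aligned}\#\{i:y_i=k,\ \|q_i-q\|\le t\}&\ge c_*nt^d&&(q\in\mathcal M_k,\ \kappa r/2\le t\le1),\\ \#\{i:\|q_i-x\|\le t\}&\le Cnt^d&&(x\in\mathbb R^D,\ t\ge r).\end{aligned} \tag{6}$$
Set $c_1=c_*(\kappa/2)^d/2$ and $\gamma=c_*40^{-d}/2$. The constants $C_1$ and $C_2\ge1$ are chosen, in that order, in the next proof.

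## B Technical Proofs

### B.1 Witnessed flags

*Proof of Proposition 4.1.* By Lemma A.2 and Bernstein's inequality, with probability at least $1-1/n$ the sample is regular and at most $C(n|U_r|+\log n)$ latent points lie in $U_r$. The rest of the proof is deterministic.

Call an unreplaced index $i$ *sound* if fewer than $c_1nr^d$ replaced indices $j$ have $q_j$ or $x_j$ in $B(q_i,3r)$. By (6), each replaced index is counted by at most $Cnr^d$ indices $i$. Thus all but $C\varepsilon n$ indices are sound. Fix a sound index $i$.

*A witnessed candidate exists.* By (6), for every $p\in\mathcal M_{y_i}\cap B(q_i,2r)$, at least $c_1nr^d$ unreplaced indices of label $y_i$ have latent points within $\kappa r/2$ of $p$.

Apply this to the points that Lemma A.1(i) provides above $re_1,\dots,re_d$, where the $e_m$ form an orthonormal tangent basis at $q_i$. We obtain differences $(x_{j_m}-x_i)/r$ with tangential parts within $\kappa$ of $e_m$ and normal parts of norm at most $Cr$. They span a $d$-plane whose projector satisfies $\|P-P_{q_i}\|\le Cr$.

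Now apply the same count to the points $p$ with $P(p-q_i)=rEz_m$. The resulting observations $x$ satisfy $\|E^\top(x-x_i)-rz_m\|\le\kappa r$. They also satisfy $\|P^\perp(x-x_i)\|\le C_1r^2$ for a suitable constant $C_1$. Hence $(x_i,P)$ is witnessed.

*Every witnessed candidate is near a true flag.* Its boxes lie in $B(q_i,3r)$, so each contains an unreplaced observation. Among these $Md+1$ observations, $d+1$ have a common label $l$. Let $p_0,\dots,p_d$ be their latent points.

By the choice of $\kappa$, the matrix with columns $P(p_j-p_0)$ has least singular value at least $\kappa r$. Moreover,
$$\|P_{p_0}^\perp P(p_j-p_0)\|\le\|P_{p_0}^\perp(p_j-p_0)\|+\|P^\perp(p_j-p_0)\|\le Cr^2 .$$
The projectors have equal rank, so $\|P-P_{p_0}\|=\|P_{p_0}^\perp P\|\le Cr$. Since $\|p_0-x_i\|\le Cr$ and $\|P^\perp(p_0-x_i)\|\le Cr^2$, it follows that $\rho(u_i,\bar p_0)\le Cr$.

If $l=y_i$, then (4) gives $\rho(u_i,\bar q_i)\le C_2r=h$ for a suitable constant $C_2$. If $l\ne y_i$, Lemma A.1(ii) gives $q_i\in U_r$. The same lemma gives $q_i\in U_r$ whenever $\sigma(q_i)<4000h$. Thus every sound index with $q_i\notin U_r$ satisfies (3). ∎

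### B.2 The graph finds the separation scale

Assume the hypotheses of Theorem 4.2 through Appendix B.4, and write $\sigma_i=\sigma(q_i)$. Call $j$ *accurate* if $\rho(u_j,\bar q_j)\le h$. By (4), accurate indices with the same label are not rivals.

Call $i$ *typical* if it satisfies (3) and, for every $t\ge h$,
$$\#\{j\text{ inaccurate}:\ \rho(u_j,\bar q_i)\le t\ \text{ or }\ \rho(\bar q_j,\bar q_i)\le t\}\le4^{-d}\gamma nt^d. \tag{7}$$

**Lemma B.1.** *All but $C\eta n$ indices are typical. For a typical index $i$:*

*(i) every accurate member of $N_i$ has label $y_i$;*

*(ii) $N_i$ contains every accurate $j$ with $y_j=y_i$ and $\|q_j-q_i\|\le\sigma_i/500$;*

*(iii) $\sigma_i/2\le s_i\le100\sigma_i$ and $\#N_i\asymp n\sigma_i^d$.*

*Proof.* For each index violating (7), choose a violating $\rho$-ball. Selecting greedily by decreasing radius gives disjoint balls, of radii $t_m$, whose triples contain all the centers. Each inaccurate index is counted in at most two selected balls, so $\sum_mt_m^d\le C\eta$. By (6), the triples contain at most $C\eta n$ latent flags. This proves the first assertion.

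Let $i$ be typical, and suppose $h\le t\le\sigma_i/2$. An accurate $j$ with $\rho_{ij}\le t$ has $\rho(\bar q_i,\bar q_j)<\sigma_i$. It therefore has label $y_i$ and is not a rival. By (7) at radius $2t$, fewer than $\gamma nt^d$ inaccurate indices have $\rho_{ij}\le t$. Hence $s_i\ge\sigma_i/2$.

The bound $s_i\le100\sigma_i$ is immediate if $\sigma_i\ge1/100$. Otherwise, Lemma A.1(ii) gives $l\ne y_i$ and $q'\in\mathcal M_l$ with
$$\|q'-q_i\|\le\sigma_i/10,\qquad\rho(\bar q_i,\bar q')\le3\sigma_i .$$
By (6), at least $2\gamma n(4\sigma_i)^d$ indices of label $l$ have latent points within $\sigma_i/10$ of $q'$. By (7), at least $\gamma n(4\sigma_i)^d$ of them are accurate. Each accurate one satisfies
$$\|x_i-x_j\|\le\sigma_i/5+2h,\qquad\sigma_i-2h\le\rho_{ij}\le4\sigma_i,$$
and so is a rival. Hence $s_i\le4\sigma_i$.

The radius of $N_i$ therefore lies in $[\sigma_i/400,\sigma_i/2]$. As $h\le\sigma_i/4000$, this gives (i) and (ii). The two bounds on $\#N_i$ follow from (6) and (7). ∎

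**Lemma B.2.** *The true partition has cost at most $C\eta$.*

*Proof.* Atypical rows contribute at most $C\eta$. In a typical row, only inaccurate indices contribute.

Fix an inaccurate $j$ and a label $k$, and consider the typical indices $i$ of label $k$ with $j\in N_i$. Each satisfies $\rho(\bar q_i,u_j)\le0.6\sigma_i$. Any two of them therefore satisfy
$$|\sigma_i-\sigma_{i'}|\le\|q_i-q_{i'}\|\le0.6(\sigma_i+\sigma_{i'}).$$
Their separations are thus within a factor $4$ of a common value $s$, and their latent points lie in a ball of radius $3s$. There are at most $Cns^d$ of them, and each has $\#N_i\ge cns^d$. Hence $j$ contributes at most $C/n$. Summing over $j$ and $k$ proves the lemma. ∎

### B.3 From graph cuts to geometric cuts

For a pseudometric $L$ on $[n]$, write $L(q,p)=L_{ij}$ when $q\in\Omega_i$ and $p\in\Omega_j$.

**Lemma B.3.** *For every pseudometric $L\le1$, there is a function $e\ge0$ on $\Omega$, equal to $1$ on $\{\sigma=0\}$, such that $\int_\Omega e\le C(\operatorname{cost}(L)+\eta)$ and*
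$$L(q,p)\le e(q)+e(p)\qquad\text{if }q,p\in\mathcal M_k\text{ and }\|q-p\|\le\sigma(q)/4000. \tag{8}$$

*Proof.* For $q\in\mathcal M_k$ with $\sigma(q)>0$, put
$$e_0(q)=\sigma(q)^{-d}\int_{\mathcal M_k\cap B(q,\sigma(q)/1000)}L(q,q')\,dq'\le C .$$
For $p$ as in (8), we have $B(q,\sigma(q)/2000)\subset B(p,\sigma(p)/1000)$. Average the inequality $L(q,p)\le L(q,q')+L(p,q')$ over $q'$ in the smaller ball. This gives (8) with $e=Ce_0$.

The cells of atypical indices have total volume at most $C\eta$ and contain $\{\sigma=0\}$. Now let $q\in\Omega_i$ with $i$ typical. If $q'\in\Omega_j$ occurs in the integral defining $e_0(q)$, then
$$\|q_j-q_i\|\le\sigma_i/1000+3h\le\sigma_i/500 .$$
By Lemma B.1, the accurate $j$ contribute at most $C(\#N_i)^{-1}\sum_{j\in N_i}L_{ij}$ to $e_0(q)$. This integrates to at most $C\operatorname{cost}(L)$. By Fubini's theorem and (5), the inaccurate $j$ contribute at most $C\eta$ to $\int e_0$. ∎

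**Lemma B.4.** *Let $S\subset[n]$, $\widetilde S=\bigcup_{i\in S}\Omega_i$, and $t=\operatorname{cost}(S)+\eta$. Then, for every $k$,*
$$\min\{|\mathcal M_k\cap\widetilde S|,\ |\mathcal M_k\setminus\widetilde S|\}\le\Phi(Ct)+Ct .$$

*Proof.* Apply Lemma B.3 to the pseudometric of $S$. Within $\mathcal M_k$, set
$$Z_0=\{e\ge1/2\},\qquad A_0=\widetilde S\setminus Z_0,\qquad A'=\widetilde S^{\,c}\setminus Z_0 .$$
Then $|Z_0|\le Ct$. By (8), $\|q-q'\|>\sigma(q)/4000$ for all $q\in A_0$ and $q'\in A'$. It remains to widen this collar.

Suppose $q\in A_0$ is at distance less than $\sigma(q)/4$ from $A'$. A path in $\mathcal M_k$ of length less than $\sigma(q)/3$ joins $q$ to $A'$. It contains a point $p$ equidistant from $A_0$ and $A'$. Since $\sigma\ge\sigma(q)/2$ on $B(q,\sigma(q)/2)$, the preceding separation forces this common distance to be at least $\sigma(q)/20000$. Therefore
$$|Z_0\cap B(q,\sigma(q)/2)|\ge c\,\sigma(q)^d .$$
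By Fubini's theorem and (5), the set $Z_1$ of such points $q$ has volume at most $C|Z_0|$.

The sides $A_0\setminus Z_1$ and $A'$, with collar $Z_0\cup Z_1$, form a cut. Its smaller side has volume at most $\Phi(Ct)$, and adding the collar gives the claim. ∎

### B.4 The two backends

The true partition satisfies (2), because any $M-1$ centers miss a class. Thus $\operatorname{cost}(\widehat L)\le C\eta$. Put $\zeta=w^2/(20M)$.

**Lemma B.5.** *Under (a) or (b), for every $k$ there is an index $v$ such that $\frac1n\sum_{i:y_i=k}\widehat L(i,v)\le\zeta$.*

*Proof.* Let $e$ be the function of Lemma B.3 for $\widehat L$, so that $\int e\le C\eta$.

*Case (a).* Draw two independent uniform points from the disc of one chart. Divide the segment between them into $\lceil C/\theta\rceil$ equal steps, so that consecutive images are within $\theta/4000$. Each division point has density at most $2^d$ times the uniform density. Summing (8) along the segment shows that the expected $\widehat L$-distance between the endpoints is at most $C\eta/\theta$.

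The triangle inequality across the overlaps of the standard atlas now gives
$$\iint_{\mathcal M_k\times\mathcal M_k}\widehat L(q,p)\,dq\,dp\le C\eta/\theta .$$
Fix $p$ for which the inner integral is at most its average, and let $v$ be the index of its cell. The claim follows when $\eta/\theta$ is small enough.

*Case (b).* Let $G=\{q\in\mathcal M_k:\sigma(q)\ge\theta,\ e(q)\le\zeta/8\}$. Then
$$|\mathcal M_k\setminus G|\le|\{\sigma<\theta\}|+C\eta .$$
Take a maximal $\theta/4000$-separated subset of $G$, and call the indices of its cells *centers*. There are $m\le C\theta^{-d}$ centers. By (8), every point of $G$ is within $\widehat L$-distance $\zeta/4$ of one.

Order the centers at random, and draw $R$ uniformly from $[\zeta/4,\zeta/2]$. Assign each index to the first center within distance $R$, or to a remainder part if there is none.

For a pair $i,j$, rank the centers by their distance to $\{i,j\}$. The center of rank $l$ can be the first to reach the pair, and split it, only if two independent events occur. It must precede the $l-1$ centers of lower rank, and $R$ must lie in an interval of length at most $\widehat L_{ij}$. The pair is therefore split with probability at most $(4\widehat L_{ij}/\zeta)\sum_{l\le m}1/l$. Hence some outcome is a partition of cost at most $C\eta\log(2/\theta)$.

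Every union of its parts costs no more. By Lemma B.4, each union occupies volume at most $\beta$ or at least $|\mathcal M_k|-\beta$ in $\mathcal M_k$, where (b) makes $\beta$ as small a constant as we wish. Adding the parts one at a time, we find a single part of volume at least $|\mathcal M_k|-2\beta$ in $\mathcal M_k$. It is not the remainder, which misses $G$. For its center $v$, the sum in the statement is at most $\zeta/2+C\beta\le\zeta$. ∎

*Proof of Theorem 4.2.* We first show that each backend produces $M$ disjoint sets $S_m$, each of size at least $wn/2$ and cost at most $C\eta$. For the exact backend, this follows from Lemma B.2.

For the LP backend, Lemma B.5 bounds the objective in step 3 by $M\zeta=w^2/20$. By (2), deleting any center raises that objective to at least $w$. It follows that:

- distinct centers are at distance at least $w-w^2/20>2w/5$, so the sets $S_m$ are disjoint;
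- each center is nearest for at least $(w-w^2/20)n$ indices.

By Markov's inequality, at most $2wn/5$ indices are farther than $w/8$ from their nearest center. Hence $\#S_m\ge wn/2$. Finally, the triangle inequality gives
$$\int_{w/8}^{w/5}\operatorname{cost}\{i:\widehat L(i,v_m)\le t\}\,dt\le\operatorname{cost}(\widehat L),$$
so $\operatorname{cost}(S_m)\le C\eta$.

Now put $\beta=C(\eta+\Phi(C\eta))$. By Lemma B.4, each $S_m$ contains either at most $\beta n$ members of a given class, or all but at most $\beta n$ of them. If $M\beta\ge w/2$, the theorem is trivial. Otherwise, each $S_m$ contains all but $\beta n$ members of some class. Two disjoint sets cannot do so for the same class, since $2\beta<w$. This matches sets to classes bijectively, and the error is at most $M\beta$. ∎

### B.5 Surgery and the lower bound for each arrangement

**Lemma B.6.** *(i) In every model, some adversary forces expected error at least $c\varepsilon-C/n$.*

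*(ii) Suppose two noiseless models can be coupled so that $\Pr(\bar q\ne\bar q')\le\varepsilon/4$ and $\Pr(y'\ne\pi(y))\ge p$ for every permutation $\pi$. Then every estimator has expected error at least $3p/16-C/n$, either in the first model with $\varepsilon$-contamination or in the second with none.*

*Proof.* For (ii), the adversary draws the coupled sample. It substitutes $\bar q_i'$ for $\bar q_i$ wherever they differ, provided there are at most $\varepsilon n$ such indices. By Markov's inequality, this happens with probability at least $3/4$. On that event, the estimator sees the same data in both models, so its two errors sum to at least $\operatorname{err}(y,y')$.

By Chernoff's inequality, $\operatorname{err}(y,y')\ge p/2$ except with probability $M!\,e^{-np/8}$. The two expected errors therefore sum to at least
$$\frac p2\Big(\frac34-M!\,e^{-np/8}\Big)\ge\frac{3p}8-\frac Cn .$$

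For (i), replace the first $\lfloor\varepsilon n\rfloor$ observations by a fixed flag. Their labels are independent of the data, and every class has probability at least $c$. For each permutation, the number of mistakes among these indices thus stochastically dominates $\operatorname{Bin}(\lfloor\varepsilon n\rfloor,c)$. Apply the same Chernoff and union bounds. ∎

*Proof of Theorem 4.4.* By Lemma B.6(i), it suffices to prove the bound $c\Phi(t)-C/n$ when $\Phi(t)>0$. Choose a cut of some $\mathcal M_k$ with $|Z|\le t$ whose smaller side satisfies $\Phi(t)/2\le|A|\le\Phi(t)$. Derivatives below are taken in graph charts.

*Step 1: the smaller side has a nearby partner.* For $q\in A$, the cut condition and the Lipschitz property of $\sigma$ give $\operatorname{dist}(q,A')\ge\sigma(q)/5$. The open ball of that radius in $\mathcal M_k$ lies in $A\cup Z$, so $\sigma(q)^d\le C(\Phi(t)+t)$. We may therefore assume that $\sigma\le s_0/2$ on $A$, where $s_0\le\sigma_0/4$ is as small a constant as needed.

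Let $V_l=\{q\in\mathcal M_k:\rho(\bar q,\Lambda_l)<s_0\}$ for $l\ne k$. These sets cover $A$. By the hypothesis on triples, $\sigma(q)=\rho(\bar q,\Lambda_l)$ whenever the right side is below $4s_0$. Choose $l$ and a compact set $A_0\subset A\cap V_l$ with
$$|A_0|\ge|A|/(2M),\qquad|(A\cap V_l)\setminus A_0|\le t .$$

*Step 2: a cutoff.* Choose a maximal family of points $p\in A_0$ for which the balls $B(p,\sigma(p)/100)$ are disjoint. The family is finite because $\sigma$ has a positive minimum on $A_0$. The balls $B(p,\sigma(p)/20)$ cover $A_0$, and the balls $B(p,\sigma(p)/6)$ have bounded overlap on $\mathcal M_k$.

Let $\varphi_p$ be a rescaled bump function with values in $[0,1]$, equal to $1$ on $B(p,\sigma(p)/20)$ and supported in $B(p,\sigma(p)/6)$. Put $\chi=1-\prod_p(1-\varphi_p)$. Then $\chi=1$ on $A_0$, its support is a compact subset of $V_l\cap(A\cup Z)\cap\{\sigma>0\}$, and
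$$\|\nabla\chi\|\le C/\sigma,\qquad\|\nabla^2\chi\|\le C/\sigma^2,\qquad|\{0<\chi<1\}|\le2t .$$

*Step 3: a correspondence between the sheets.* The field $P_q$ is only $C^1$, so we smooth it first. Average the tangent projectors at a fine net of constant mesh using a smooth partition of unity, and take the spectral projector for eigenvalues above $1/2$. This gives rank-$d$ projectors $\Pi(q)$ with $\|\Pi(q)-P_q\|\le1/50$ and two bounded derivatives.

Suppose $\rho(\bar q,\Lambda_l)<4s_0$. Applying Lemma A.1(ii) and then (i) gives $F(q)\in\mathcal M_l$ with
$$\Pi(q)(F(q)-q)=0,\qquad\|F(q)-q\|\le27\sigma(q)^2 .$$
By (4), this is the only solution within $1/10$ of $q$. The restriction of $\Pi(q)$ to the tangent space at $F(q)$ has least singular value at least $1/2$. The implicit function theorem therefore shows that $F$ is $C^2$ with two bounded derivatives.

Put $g(q)=F(q)-q$. We have $\|g\|\le27\sigma^2$ and $\|\nabla^2g\|\le C$. Taylor's formula on a ball of radius comparable to $\sigma(q)$ gives $\|\nabla g(q)\|\le C\sigma(q)$ wherever $\rho(\bar q,\Lambda_l)<2s_0$. For small $s_0$, the map $F$ is thus a diffeomorphism from $V_l$ onto an open subset of $\mathcal M_l$. Its Jacobian lies in $[1/2,2]$, and its inverse has two bounded derivatives.

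*Step 4: exchange the sheets.* Define
$$\Psi_k=\mathrm{id}+\chi g\ \text{ on }\mathcal M_k,\qquad\Psi_l=\mathrm{id}-(\chi g)\circ F^{-1}\ \text{ on }\mathcal M_l,$$
extending both perturbations by zero. By the product rule, the perturbations and their first derivatives are at most $Cs_0$, and their second derivatives are at most $C$.

Each map is therefore a $C^2$ embedding that shrinks distances by at most a factor $2$ and has Jacobian in $[1/2,2]$. Taylor's formula and Federer's criterion show that its image has reach at least $c$. Use these images as the new manifolds $k$ and $l$.

Where $\chi(q)=1$, we have $\Psi_k(q)=F(q)$ and $\Psi_l(F(q))=q$. The tangent planes are exchanged too, since $\nabla\chi=0$ wherever $\chi\in\{0,1\}$.

*Step 5: couple the models.* Draw $(q,y)$ from $\mathbb P$.

- If $y=k$ and $\chi(q)=1$, or if $y=l$ and $q\in F(\{\chi=1\})$, keep the point and exchange the labels $k$ and $l$.
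- In the other cases with $y\in\{k,l\}$, keep the label and move the point to $\Psi_y(q)$.
- Leave all remaining draws unchanged.

The result is a model $\mathbb P'$ on the new manifolds, with density in $[a/2,2b]$. The flag changes only over $\{0<\chi<1\}$, which has probability at most $6bt=\varepsilon/4$ on the two sheets together.

The label changes with probability between $a|A_0|$ and $C(\Phi(t)+t)$. For a nonidentity permutation $\pi$, it follows that $\Pr(y'\ne\pi(y))\ge c-C(\Phi(t)+t)$. When $t$ and $\Phi(t)$ are small enough, Lemma B.6(ii) applies with $p=c\Phi(t)$. ∎

### B.6 The minimax law

For a cut with nonempty sides, define on $\{\sigma>0\}$
$$f=\frac{\operatorname{dist}(\cdot,A)}{\operatorname{dist}(\cdot,A)+\operatorname{dist}(\cdot,A')}.$$
The denominator at $q$ is at least $\sigma(q)/5$. Otherwise, there would be points of $A$ and $A'$ closer than $\sigma(q)/5$ to each other, both with separation above $4\sigma(q)/5$. Hence $\|\nabla f\|\le5/\sigma$. Also, $f=0$ on $A$ and $f=1$ on $A'$, so $\nabla f=0$ almost everywhere outside $Z$. Therefore
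$$\int\sigma\|\nabla f\|\le5|Z| . \tag{9}$$

*Proof of the upper bounds in Theorem 4.5.* Suppose $\sigma\ge\theta$. For $d\ge2$, the Euclidean Sobolev–Poincaré inequality, chained through the standard atlas, gives
$$\inf_m\|f-m\|_{L^{d/(d-1)}(\mathcal M_k)}\le C\int\|\nabla f\| .$$
For any $m$, we have $|f-m|\ge1/2$ on one side of the cut. Thus (9) gives
$$\Phi(t)\le C(t/\theta)^{d/(d-1)}. \tag{10}$$
For $d=1$, we have $\int|f'|\ge1$, so $\Phi(t)=0$ for $t<\theta/5$.

We next show that $|U_r|\le C\delta/\theta^2$, where $\delta=C_Ur^2$. We may assume $\delta\le\theta^2/200$. Take $q\in\mathcal M_k$ and $q'\in\mathcal M_l$, $l\ne k$, with $\|q-q'\|\le\delta$. Since $\rho(\bar q,\bar q')\ge\theta$, there is a unit tangent vector $v$ at $q$ with $\|P_{q'}^\perp v\|\ge\theta$.

Let $p_1,p_2\in\mathcal M_k\cap B(q,\theta/100)$ both be within $\delta$ of $\mathcal M_l$, and suppose $P_q(p_1-p_2)=sv$. Applying (4) on $\mathcal M_k$ for the lower bound and on $\mathcal M_l$ for the upper bound gives
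$$\tfrac{24}{25}\theta|s|\le\|P_{q'}^\perp(p_1-p_2)\|\le2\delta+\tfrac\theta{25}(2|s|+2\delta).$$
Hence $|s|\le3\delta/\theta$. By Fubini's theorem in the chart at $q$, the points of this ball within $\delta$ of $\mathcal M_l$ have volume at most $C\theta^{d-2}\delta$. At most $C\theta^{-d}$ such balls are needed for each pair $k,l$, which proves the claim.

Thus $\varepsilon_r\le C\varepsilon'$. If $\varepsilon'\le c\theta$, condition (a) holds, and Theorem 4.3 gives the result. If $\varepsilon'>c\theta$ and $d\ge2$, the bound is trivial. ∎

*Proof of the lower bounds in Theorem 4.5.* For a function $\phi$ on $S^d$, let
$$\mathcal M_1=\{(2+\phi(\omega))\omega\},\qquad\mathcal M_2=\{(2-\phi(\omega))\omega\},$$
and add $M-2$ distant round spheres of radius $2$. Draw $y$ and $\omega$ uniformly and independently.

Let $H$ be smooth and nondecreasing, with $H(s)=s$ for $|s|\le1/2$ and $H(s)=\operatorname{sign}s$ for $|s|\ge2$. Let $K>10$ be a large constant, and put $\ell=K^2\theta$. For $4\ell\le R\le1$ and a fixed pole $\omega_0$, compare
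$$\phi_0\equiv K^3\theta^2,\qquad\phi_1(\omega)=K^3\theta^2\,H\Big(\frac{\angle(\omega,\omega_0)-R}{\ell}\Big).$$
Their first derivatives are $O(K\theta)$ and their second derivatives are $O(1/K)$. Taking $K$ large and then $\theta$ small, both models have reach at least $1$ and density in $[p_0/2,2p_0]$.

Both models also have $\sigma\ge\theta$. Suppose that a flag of $\mathcal M_1$ over $\omega$ were within $\theta$ of a flag of $\mathcal M_2$. By (4), it would be within $5\theta$ of the flag of $\mathcal M_2$ over the same $\omega$. The normal displacement between these flags is at least $|\phi(\omega)|$, and their projectors differ by at least $\|\nabla\phi(\omega)\|/2$. This would give $|\phi(\omega)|\le25\theta^2$ and $\|\nabla\phi(\omega)\|\le10\theta$. But at every point, either $|\phi|\ge K^3\theta^2/2$ or $\|\nabla\phi\|=K\theta$.

Couple the models by using the same $\omega$ and exchanging labels $1$ and $2$ on the cap $\angle(\omega,\omega_0)\le R-2\ell$. The flags agree outside the band $|\angle(\omega,\omega_0)-R|<2\ell$, whose probability is at most $C_3\theta R^{d-1}$. No permutation matches the labels both inside and outside the cap. Lemma B.6(ii) therefore gives
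$$\mathcal R(\theta,\varepsilon)\ge cR^d-C/n\qquad\text{whenever }4C_3\theta R^{d-1}\le\varepsilon .$$

For $d=1$, take $R=1$. For $d\ge2$, take $R=\min\{1,(\varepsilon/(4C_3\theta))^{1/(d-1)}\}$. If this value is below $4\ell$, then $\varepsilon\le C\theta^d$, and so $(\varepsilon/\theta)^{d/(d-1)}\le C\varepsilon$. Lemma B.6(i) covers that case and supplies the term $c\varepsilon$ in every dimension. ∎

### B.7 The worked geometries

*Proof of Proposition 5.1.* Let the centers be $0$ and $\theta v$, with $\|v\|=1$. By symmetry, it suffices to consider the first sphere. Put $s(q)=\langle q,v\rangle-\theta/2$. Since $\|q-\theta v\|^2=1-2\theta s$, the distance from $q$ to the second sphere has order $\theta|s|$.

At the nearest point of the second sphere, the normal differs from $q$ by $O(\theta)$. At any point $q'$ of that sphere with $\|q-q'\|\le\theta/2$, the normal $q'-\theta v$ is at distance between $\theta/2$ and $3\theta/2$ from $q$. Together with Lemma A.1(ii), these facts give
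$$\sigma\ge\theta/3,\qquad\sigma\asymp\theta+\sqrt{\theta|s|}.$$

For the lower bound on $\Phi$, let $A$ be a cap of radius $R\in[C\theta,1/2]$ centered on $\{s=0\}$. Surround it by a collar of width $C\sqrt{\theta R}$. This is a cut with $|A|\asymp R^d$ and $|Z|\le C\sqrt\theta\,R^{d-1/2}$. Take $R=c(t/\sqrt\theta)^{2/(2d-1)}$.

For the upper bound, take a cut with $|Z|\le t$ and its function $f$. By (9),
$$I:=\int|s|^{1/2}\|\nabla f\|\le Ct/\sqrt\theta .$$
Work on $\{s>0\}$, and let $m$ be the mean of $f$ on $\{s>1/4\}$. On the latter cap, the Sobolev–Poincaré inequality gives $\|f-m\|_{d/(d-1)}\le CI$.

Multiply $f-m$ by a cutoff equal to $1$ for $s\le1/4$ and to $0$ for $s\ge1/2$. The product $\varphi$ satisfies $\int s^{1/2}\|\nabla\varphi\|\le CI$. Integration by parts along meridians gives $\int s^{-1/2}|\varphi|\le CI$. The Sobolev inequality then gives $\|s^{1/2}\varphi\|_{d/(d-1)}\le CI$. By Hölder's inequality,
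$$\|\varphi\|_{2d/(2d-1)}\le\|s^{-1/2}\varphi\|_1^{1/2}\,\|s^{1/2}\varphi\|_{d/(d-1)}^{1/2}\le CI .$$

Thus one side of the cut has volume at most $C(t^2/\theta)^{d/(2d-1)}$ in $\{s>0\}$. The same holds in $\{s<0\}$. If these were different sides, both sides would have total volume bounded below by a constant. That contradicts (10) when $t\le c\theta$. ∎

*Proof of Proposition 5.2.* Remove from $\mathcal M_k$ small disjoint coordinate balls around the points of $T\cap\mathcal M_k$. Since $d\ge2$, what remains is a connected Lipschitz domain, and $\sigma$ is bounded below on it. The Poincaré inequality and (9) give a constant $m$ with $\int|f-m|\le C't$ on this domain.

On each doubled ball, let $\varphi$ be $f-m$ times a cutoff equal to $1$ on the original ball. Radial integration by parts gives
$$\int|\varphi|\le\frac1d\int\|x\|\,\|\nabla\varphi\|\le C't .$$
Hence $\int_{\mathcal M_k}|f-m|\le C't$. As $|f-m|\ge1/2$ on one side of the cut, the result follows. ∎
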